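# The Price of a Unique Bellman Solution: Instance-Optimal Error Bounds for Stable Maximum Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of the largest of $K$ means that replace the maximum in a Bellman equation. The HAVER estimator of Nguyen, Barrett and Jun (2025) beats an oracle that knows the best arm when many arms tie, but we show that its Bellman equation can have several solutions. How accurate can an estimator be if the solution must be unique in every Markov decision process with discount $\eta$?

For Gaussian arms with $N$ samples each, we answer this on every instance. Let $b(\mu)$ be the bias of the largest empirical mean, and let $\lambda=(1-\eta)/(1+\eta)$. Among such estimators that are never biased upward, the best root mean squared error is $(b(\lambda\mu)-b(\mu))/(1-\lambda)$, up to an additive $O(1/(\eta\sqrt N))$. One closed-form estimator attains it on all instances. With $K^\beta$ best arms, beating the oracle has a sharp threshold at the gap $\frac{1+\eta}{1-\eta}(1-\sqrt\beta)\sqrt{2\log K/N}$. For nonexpansive backups such as mellowmax, no gap is large enough. Finally, we give a stable form of head averaging for sub-Gaussian arms with arbitrary sample sizes, and carry its guarantee through value iteration.

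## 1 Introduction

In *maximum mean estimation* (MME), a learner receives $N_i$ samples from each of $K$ distributions, called arms, and estimates the largest of their means. In reinforcement learning this estimate is fed back. Q-learning and value iteration compute it at every state, and its output at one state becomes an input at others.

The largest empirical mean (LEM) is biased upward, and many replacements have been proposed (van Hasselt, 2010; D'Eramo et al., 2016; Lan et al., 2020). Nguyen et al. (2025) compare estimators with an *oracle* that reports the sample mean of a best arm. Their estimator HAVER averages the arms that look close to the best, and it meets two requirements:

- **D1:** Its mean squared error (MSE) is never worse than the oracle's, up to logarithms.
- **D2:** Its MSE is much smaller than the oracle's when many arms are best.

They then use HAVER in place of the maximum in Q-learning. This use suggests a third requirement:

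- **D3:** The resulting Bellman equation has a unique solution in every Markov decision process (MDP) with discount $\eta$.

LEM satisfies D3, while HAVER violates it for every $\eta\in(0,1)$. We ask how much statistical accuracy D3 costs. To our knowledge, this has not been asked before. Earlier work is discussed in Section 6.

Our main result determines the cost on every Gaussian instance with equal sample sizes (Theorem 7). The optimal estimator, which we call XLEM, corrects LEM using the bias that LEM would have if all gaps were multiplied by $(1-\eta)/(1+\eta)$. We then find the gap at which D2 and D3 become compatible, including its constant (Theorem 8). For sub-Gaussian arms and arbitrary sample sizes, we give an estimator called SHAVER that meets all three requirements (Theorem 9).

Our lower bounds do not come from hypothesis testing, and they apply to pairs of instances that are easy to tell apart. They rest on one fact about ranks: given the sorted empirical means, a worst arm is no more likely to hold the top rank than any other rank.

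## 2 Problem Definition and Preliminaries

**Notations.** We write $C$ for a universal constant, $(a)_+=\max(a,0)$, and $\max x=\max_i x_i$. The vectors $Z$ and $W$ are independent standard Gaussians, and $e_k=\mathbb E\max_{i\le k}Z_i$. We use two classical facts. First, $e_k=\sqrt{2\log k}+O(1)$. Second, if $f$ is $c$-Lipschitz in the Euclidean norm, then (Boucheron et al., 2013)
$$\operatorname{Var}f(Z)\le c^2,\qquad \mathbb P\big(|f(Z)-\mathbb Ef(Z)|>t\big)\le 2e^{-t^2/(2c^2)}.\tag{1}$$

**The MME problem.** There are $K\ge2$ arms with mean vector $\mu$. All samples are independent, and $X_i$ is the empirical mean of the $N_i$ samples from arm $i$. For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_K$. Let $\Delta_i=\mu_1-\mu_i$ and $\mathcal O=\{i:\Delta_i=0\}$.

**Assumption 1** (Sub-Gaussian arms). Each sample $Y$ from arm $i$ satisfies $\mathbb Ee^{t(Y-\mu_i)}\le e^{t^2/2}$ for all $t$.

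**Assumption 2** (Gaussian arms, equal sample sizes). Arm $i$ is $\mathcal N(\mu_i,1)$ and $N_i=N$. Thus $X=\mu+\sigma Z$ with $\sigma=N^{-1/2}$.

An estimator is a map $T:\mathbb R^K\to\mathbb R$, which may depend on the sample sizes. Its bias is $\operatorname{Bias}(T,\mu)=\mathbb ET(X)-\max\mu$. The learner knows neither the labels of the arms nor the location of the means. We therefore write $\mu'\sim\mu$ if $\mu'$ is a permutation of $\mu+c\mathbf 1$ for some $c\in\mathbb R$, and define
$$\operatorname{Err}(T,\mu)=\sup_{\mu'\sim\mu}\sqrt{\operatorname{MSE}(T,\mu')},\qquad \operatorname{Over}(T)=\sup_{\nu\in\mathbb R^K}\operatorname{Bias}(T,\nu).$$
We call $T$ *invariant* if it is symmetric and $T(x+c\mathbf 1)=T(x)+c$. Under Assumption 2, the bias of LEM is
$$b(\mu)=\mathbb E\max_i\,(\sigma Z_i-\Delta_i).$$
Finally, $\Theta(m,\Delta)$ is the set of instances with at least $m$ best arms in which every other arm has gap at least $\Delta$. HAVER has MSE $\tilde O(1/(mN))$ on this class once $\Delta\ge C\sqrt{\log(KN)/N}$.

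**Stability.** In a finite MDP with $K$ actions and real rewards, the Bellman equation of $T$ is
$$V(s)=T\big(Q_V(s,\cdot)\big),\qquad Q_V(s,a)=r(s,a)+\eta\sum_{s'}P(s'\mid s,a)V(s').\tag{2}$$

**Definition 3** (Stable estimator). For $\eta\in(0,1]$, the estimator $T$ is *$\eta$-stable* if $|T(x)-T(y)|\le\|x-y\|_\infty/\eta$ for all $x,y$. A $1$-stable estimator is called *nonexpansive*.

Throughout we set
$$\lambda=\frac{1-\eta}{1+\eta},\qquad\text{so that}\qquad \frac1\eta=\frac{1+\lambda}{1-\lambda}.$$
The following elementary observation shows that D3 forces stability.

**Proposition 4.** *If (2) has at most one solution in every two-state MDP with discount $\eta\in(0,1)$, then $T$ is $\eta$-stable. Conversely, if $T$ is $\eta'$-stable for some $\eta'>\eta$, then the right side of (2) is a contraction with factor $\eta/\eta'$. The converse also holds if $T$ varies with the state.*

The proof is in Appendix E. There we also give an MDP in which HAVER, with confidence width $\gamma$, has two solutions at distance $\gamma/(2(1-\eta))$.

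Our lower bounds extend to randomized estimators that use the raw samples, provided that adding $c_i$ to all samples of each arm $i$ changes the output by at most $\|c\|_\infty/\eta$. Indeed, Gaussian residuals are independent of $X$. Averaging over them and over the randomization gives an $\eta$-stable $T$ with the same bias and no larger MSE. This covers the maxmin estimator of Lan et al. (2020), with $\eta=1$.

## 3 Warmup: Nonexpansive Estimators Cannot Flatten the Bias

We first compare an arbitrary instance with the all-best instance $\mathbf 0$.

**Theorem 5.** *Under Assumption 2, every invariant $\eta$-stable $T$ satisfies, for every $\mu$,*
$$\operatorname{Bias}(T,\mathbf 0)-\operatorname{Bias}(T,\mu)\ \ge\ \frac{b(\mathbf 0)-b(\mu)-\lambda\Delta_K}{1-\lambda}.$$
*For an arbitrary $\eta$-stable $T$, the same lower bound holds for $\operatorname{Err}(T,\mathbf 0)+\operatorname{Err}(T,\mu)$.*

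The proof is in Appendix D. For $\eta=1$ the right side is $b(\mathbf 0)-b(\mu)$, so LEM attains equality. Any invariant nonexpansive estimator therefore makes its *smallest* expected downward correction to LEM on the instance where LEM is *most* biased. This includes mellowmax, top-$k$ averages and $\epsilon$-greedy backups.

**Corollary 6.** *Under Assumption 2, every nonexpansive $T$ satisfies, for all $m$ and $\Delta$,*
$$\sup_{\mu\in\Theta(m,\Delta)}\operatorname{MSE}(T,\mu)\ \ge\ \frac{(e_K-e_m)^2}{4N}.$$

For $m=\sqrt K$ this has order $(\log K)/N$, however large the gap is, whereas HAVER achieves $\tilde O(1/(\sqrt KN))$. By Proposition 4, no estimator that satisfies D3 for all discounts can have HAVER's guarantee.

## 4 The Best Stable Estimator: XLEM (eXtrapolated LEM)

When $\eta<1$, stability allows a small negative weight. We spend it on the maximum of a noisier copy of the data:
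$$T^{\mathrm{XLEM}}(x)=\frac{\max x-\mathbb E_W\max\big(\lambda x+\sigma\sqrt{1-\lambda^2}\,W\big)}{1-\lambda}.\tag{3}$$
In expectation, (3) extrapolates LEM linearly from the noise levels $\sigma$ and $\sigma/\lambda$ to noise level zero. Extrapolation in the noise level is an established idea (Cook and Stefanski, 1994; Gupta et al., 2021). Our contribution is to show that this particular step size is optimal among all stable estimators, on every instance. Define
$$\Psi_\eta(\mu)=\frac{b(\lambda\mu)-b(\mu)}{1-\lambda}\ \ge0.$$

**Theorem 7.** *Suppose Assumption 2 holds and $\eta\in(0,1]$.*

*(i) XLEM is $\eta$-stable, and it satisfies D3 if $\eta<1$. Its bias is exactly $-\Psi_\eta(\mu)$, and*
$$\operatorname{Err}(T^{\mathrm{XLEM}},\mu)\le\Psi_\eta(\mu)+\frac1{\eta\sqrt N}.$$

*(ii) Every $\eta$-stable $T$ satisfies, for every $\mu$,*
$$\operatorname{Err}(T,\mu)+\operatorname{Over}(T)\ \ge\ \Psi_\eta(\mu)-\frac C{\eta\sqrt N}.$$

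The proof is in Appendix A. The competitor in (ii) may be designed with full knowledge of the gaps of $\mu$. Beyond the additive term, whatever it gains over XLEM at $\mu$ must reappear as upward bias on another instance.

The quantity $\Psi_\eta(\mu)$ ranges from $0$ to about $\sqrt{2\log K/N}$, while the additive terms do not grow with $K$. Its formula says that a stable estimator must treat arms as contenders even when their gaps are $1/\lambda$ times larger than those that affect LEM. For $\eta=0.95$, the discount in the grid-world experiments of Nguyen et al., this factor is $39$.

**The case of many best arms.** The additive terms in Theorem 7 have the order of the oracle's error, so D2 needs a finer analysis. Fix $\beta\in(0,1)$ and $\delta>0$, and let
$$m=\lceil K^\beta\rceil,\qquad \Delta=\delta\sqrt{\frac{2\log K}N},\qquad R_\eta=\inf_{T\ \eta\text{-stable}}\ \sup_{\mu\in\Theta(m,\Delta)}\operatorname{MSE}(T,\mu).$$

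**Theorem 8.** *Suppose Assumption 2 holds. Let $a=1-\sqrt\beta$, and let $K\to\infty$ with $\eta,\beta,\delta$ fixed.*

*(i) If $\lambda\delta<a$, then*
$$R_\eta=(1+o(1))\,\min\Big\{a,\ \frac{a-\lambda\delta}{1-\lambda}\Big\}^2\,\frac{\log K}{2N}.$$

*(ii) If $\lambda\delta>a$, then $R_\eta=O(K^{-\kappa}/N)$ for every $\kappa$ in the nonempty interval $\big(0,\ \beta-(1-\lambda\delta)_+^2\big)$.*

*(iii) If $\lambda\delta>a$ and $\delta\ge10$, then $R_\eta=(1+o(1))/(mN)$.*

The proof is in Appendix B. Below the threshold $\delta=a/\lambda$, the best stable estimator is worse than the oracle by a factor of order $\log K$. Above it, that estimator is better than the oracle by a power of $K$. The theorem is unchanged if stability is replaced by D3, because (i) is attained by a shift of XLEM and the conditions of (ii) and (iii) survive a small increase of $\eta$.

Without stability, the rate in (iii) is attainable for every $\delta\ge10$. For example, let $\eta=0.95$ and $\beta=1/4$. Then D3 multiplies the minimax MSE by a factor of order $K^{1/4}\log K$ when $10\le\delta<19.5$, and by $1+o(1)$ when $\delta>19.5$.

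## 5 Unequal Sample Sizes: SHAVER (Stable Head AVERaging)

We now return to sub-Gaussian arms with arbitrary sample sizes. Like HAVER, our estimator starts from the largest lower confidence bound and averages a set of arms. The difference is that it caps each average according to how far below the excluded arms lie. For $B\subseteq[K]$, write $N_B=\sum_{i\in B}N_i$ and $\bar x_B=\sum_{i\in B}N_ix_i/N_B$.

> **Algorithm 1: SHAVER**
>
> **Input:** empirical means $x_i$, sample sizes $N_i$, parameters $\eta\in(0,1)$ and $A>0$.
>
> 1. Set $\varepsilon=\lambda/(1-\lambda)$, $\ \gamma_i=\sqrt{A/N_i}$, $\ \ell=\max_i(x_i-\gamma_i)$ and $U_i=x_i+2\gamma_i$.
> 2. Set $t_{[K]}=\bar x_{[K]}$. For every other nonempty $B\subset[K]$, set
> $$t_B=\min\Big\{\bar x_B,\ \ \ell+\varepsilon\big(\ell-\max_{i\notin B}U_i\big)_+\Big\}.$$
>
> **Output:** $\max_B t_B$.

Define the sets of good and nearly good arms by
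$$\mathcal B^*=\{i:\Delta_i\le\gamma_i\},\qquad \mathcal B^+=\{i:\Delta_i\le3\gamma_i+2\gamma_1/\lambda\}.$$
Let $\bar\Delta=\sum_{i\in\mathcal B^+}N_i\Delta_i/N_{\mathcal B^+}$ and $n=\sum_iN_i$.

**Theorem 9.** *SHAVER is $\eta$-stable and can be computed in $O(K\log K)$ time. Under Assumption 1, with $A=12\log(2n)$, it achieves*
$$\operatorname{MSE}\ \le\ \min\Big\{\bar\Delta^2+\frac1{N_{\mathcal B^+}},\ \frac{4A}{N_1}\Big\}+\frac1{N_{\mathcal B^*}}+\frac2{n^2}.$$

The bound is always $O(\log(2n)/N_1)$, which gives D1. The next corollary gives D2.

**Corollary 10.** *In Theorem 9, if every suboptimal arm has $\Delta_i>3\gamma_i+2\gamma_1/\lambda$, then $\operatorname{MSE}\le 1/N_{\mathcal O}+2/n^2$.*

This bound has no logarithmic factor, and it counts the samples of every best arm, including the rarely sampled arms that HAVER discards. By Theorem 8(i), the factor $1/\lambda$ in the gap condition cannot be removed.

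**The case of a whole MDP.** Consider an MDP with state set $\mathcal S$, discount $\eta\in(0,1)$, optimal values $V^*,Q^*$, and optimal policy $\pi^*$. We observe $N_{s,a}$ independent draws of $(r,s')$ from each pair $(s,a)$. Rescale the rewards so that the targets $r+\eta V^*(s')$ satisfy Assumption 1. Let $N^*_s$ be the total sample size of the optimal actions at $s$.

**Corollary 11.** *Use SHAVER at every state, with parameters $\sqrt\eta$ and $A=2\log(4|\mathcal S|K/\zeta)$, where $\zeta\in(0,1)$. For every data set, value iteration in the empirical MDP converges geometrically to a unique solution $\hat V$. With probability at least $1-\zeta$,*
$$\|\hat V-V^*\|_\infty\le\frac4{1-\eta}\max_s\sqrt{\frac A{N_{s,\pi^*(s)}}}.$$
*If every positive gap $V^*(s)-Q^*(s,a)$ exceeds $3\gamma_{s,a}+8\gamma_{s,\pi^*(s)}/(1-\eta)$, then on the same event*
$$\|\hat V-V^*\|_\infty\le\frac2{1-\eta}\max_s\sqrt{\frac A{N^*_s}}.$$

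The proofs for this section are in Appendix C.

## 6 Related Work

**Maximum mean estimation.** The closest work is Nguyen et al. (2025). From it we take D1, D2, the pessimistic pivot and head averaging. Carpentier et al. (2021) find minimax rates for the smallest mean when many means tie, with no gap or stability condition. In their one-sided contamination model, the rate for $m\le K/2$ has the same order as the root MSE in Corollary 6. Their lower bounds use indistinguishable distributions, whereas ours persist at arbitrarily large gaps. Shi and Barber (2026) use gaps below the largest observation to build confidence intervals that adapt to the number of contenders. None of these works constrains the estimator as a Bellman backup.

**Generalized backups.** Littman and Szepesvári (1996) show that nonexpansive backups give convergent algorithms, and the second half of Proposition 4 is this standard argument. Asadi and Littman (2017) exhibit multiple fixed points for the Boltzmann operator and propose mellowmax. Ren et al. (2021) find multiple fixed points for double Q-learning under approximation noise. Song et al. (2019) and Kim et al. (2019) show that particular soft backups reduce overestimation. We know of no earlier lower bound on estimation error that covers all backups with a unique fixed point.

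**Extrapolation and ranks.** XLEM is a two-point form of simulation-extrapolation (Cook and Stefanski, 1994). Ito et al. (2018) and Gupta et al. (2021) use related perturbations, with small steps, to estimate the value of a data-driven decision. The transposition step in Appendix D is classical in ranking problems (Hollander et al., 1977).

## 7 Conclusion and Future Work

Requiring a unique Bellman solution has an explicit statistical price. For Gaussian arms with equal sample sizes, we found the optimal error on every instance, and the gap at which beating the oracle becomes possible. SHAVER shows that all three requirements can be met for general sample sizes.

We have not found the instance-optimal error for unequal sample sizes, or the exact rate in Theorem 8(ii) when $\delta<10$. Also, D3 is a worst-case requirement, so an unstable estimator may still behave well on a particular MDP. We report no experiments, and Corollary 11 assumes a fixed sampling design. Extending it to the adaptive data of online Q-learning is a natural next step.

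# Appendix

In Appendices A, B and D we take $\sigma=1$. This loses nothing, because $x\mapsto T(\sigma x)/\sigma$ is as stable as $T$. Appendices A and B use Appendix D, which does not depend on them.

## A XLEM's Theorem 7

**Proof of (i).** Write $T=T^{\mathrm{XLEM}}$ and $h(x)=\mathbb E\max(\lambda x+\sqrt{1-\lambda^2}\,W)$. In the sup norm, $\max$ is $1$-Lipschitz and $h$ is $\lambda$-Lipschitz. Hence $T$ has Lipschitz constant at most $(1+\lambda)/(1-\lambda)=1/\eta$. It is also invariant.

The vector $\lambda X+\sqrt{1-\lambda^2}\,W$ has the law of $\lambda\mu+Z$. Therefore
$$\mathbb ET(X)=\frac{\mu_1+b(\mu)-\lambda\mu_1-b(\lambda\mu)}{1-\lambda}=\mu_1-\Psi_\eta(\mu).$$
Since $\|\cdot\|_\infty\le\|\cdot\|_2$, (1) gives $\operatorname{Var}T(X)\le1/\eta^2$. The error bound follows.

Now let $\eta<1$. We have $0\le h(x)-\lambda\max x\le e_K$, so $T(x)-\max x$ is bounded. The right side of (2) thus maps a large cube continuously into itself, and Brouwer's theorem gives a solution.

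For uniqueness, note that $\nabla h/\lambda$ is a probability vector with positive entries. Hence $|h(x)-h(y)|<\lambda\|x-y\|_\infty$ unless $x-y$ is a multiple of $\mathbf 1$, in which case $|T(x)-T(y)|=\|x-y\|_\infty$. In both cases,
$$\eta\,|T(x)-T(y)|<\|x-y\|_\infty\qquad\text{for }x\ne y.$$
Two solutions at distance $D>0$ have $Q$-functions within distance $\eta D$, which would give $D<D$.

**Proof of (ii).** We may assume that the left side is finite. By Lemma 14, it suffices to take $T$ invariant and $\mu_1=0$, and to find $\nu$ with
$$\operatorname{Bias}(T,\nu)-\operatorname{Bias}(T,\mu)\ge\Psi_\eta(\mu)-C/\eta.$$

Fix $k\in[K]$. Let $b_k=\mathbb E\max_{i\le k}(\mu_i+Z_i)$ and $v=e_k-b_k$. Then $b_k\le b(\mu)$ and $0\le v\le\Delta_k$. Hence the instance
$$\nu=(\underbrace{0,\dots,0}_{k},\ \mu_{k+1}+v,\ \dots,\ \mu_K+v)$$
has maximum mean $0$. Define an estimator for $k$ arms by
$$S(x)=\mathbb E\,T\Big(x,\ \big(\mu_i+W_i+\max x-b_k\big)_{i>k}\Big),\qquad x\in\mathbb R^k.$$
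It is invariant. It is also $\eta$-stable, because $|\max x-\max y|\le\|x-y\|_\infty$. Theorem 5, which is trivial for one arm, gives
$$\mathbb ES(Z_{1:k})-\mathbb ES(\mu_{1:k}+Z_{1:k})\ \ge\ \frac{e_k-b_k-\lambda\Delta_k}{1-\lambda}.\tag{4}$$

In each term on the left, replace the random variable $\max x$ inside $S$ by its mean. By (1) this variable has variance at most $1$, so each term changes by at most $1/\eta$. The two means are $e_k$ and $b_k$, so the terms become $\mathbb ET(\nu+Z)$ and $\mathbb ET(\mu+Z)$. Thus (4) yields
$$\operatorname{Bias}(T,\nu)-\operatorname{Bias}(T,\mu)\ \ge\ \frac{e_k-\lambda\Delta_k-b(\mu)}{1-\lambda}-\frac2\eta.$$
By Lemma 12 applied to $\lambda\mu$, some $k$ has $e_k-\lambda\Delta_k\ge b(\lambda\mu)-C$. Since $1/(1-\lambda)\le1/\eta$, the claim follows. ∎

**Lemma 12.** *For every $\mu$, we have $0\le b(\mu)-\max_k(e_k-\Delta_k)\le C$.*

*Proof.* Restricting the maximum to the first $k$ arms gives $b(\mu)\ge e_k-\Delta_k$. In the other direction,
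$$b(\mu)\le\max_k(e_k-\Delta_k)+\mathbb E\max_i(Z_i-e_i).$$
Replacing $e_i$ by $\sqrt{2\log i}$ changes the last term by $O(1)$. A union bound then gives
$$\mathbb E\max_i\big(Z_i-\sqrt{2\log i}\big)\le1+\sum_{i\ge1}\int_1^\infty e^{-(\sqrt{2\log i}+t)^2/2}\,dt\le1+\sum_{i\ge1}\frac{e^{-\sqrt{2\log i}}}{i}.$$
The series converges, by comparison with $\int_0^\infty e^{-\sqrt{2s}}\,ds$. ∎

## B The Threshold in Theorem 8

Let $\omega=\sqrt{2\log K}$. Then $\Delta=\delta\omega$ and $e_K-e_m=a\omega+O(1)$. Implied constants may depend on $\eta,\beta,\delta,\kappa$. All estimators constructed below are invariant, so we analyze them with $\mu_1=0$.

**Proof of (i).** Let $\psi=\min\{a,(a-\lambda\delta)/(1-\lambda)\}$.

For the lower bound, let $\mu$ have $m$ best arms and all other gaps equal to $d\omega$, where $d=\max(\delta,a)$. Lemma 12 gives $b(\mu)=e_m+O(1)$. By Theorem 5,
$$\operatorname{Err}(T,\mathbf 0)+\operatorname{Err}(T,\mu)\ge\frac{(a-\lambda d)\,\omega}{1-\lambda}-O(1)=\psi\omega-O(1).$$
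All permutations and shifts of these two instances lie in $\Theta(m,\Delta)$. Hence $\sqrt{R_\eta}\ge\psi\omega/2-O(1)$.

For the upper bound, let $\mu\in\Theta(m,\Delta)$. We have $b(\mu)\ge e_{|\mathcal O|}\ge e_m$. Lemma 12 gives $b(\lambda\mu)\le\max\{e_{|\mathcal O|},\,e_K-\lambda\Delta\}+C$. Therefore
$$\Psi_\eta(\mu)\le\frac{(a-\lambda\delta)\,\omega}{1-\lambda}+O(1).$$
Convexity of $s\mapsto b(s\mu)$ on $[0,1]$ also gives
$$\Psi_\eta(\mu)\le b(\mathbf 0)-b(\mu)\le a\omega+O(1).$$
Thus $0\le\Psi_\eta(\mu)\le\psi\omega+O(1)$. The estimator $T^{\mathrm{XLEM}}+\psi\omega/2$ then has absolute bias at most $\psi\omega/2+O(1)$ and variance $O(1)$.

**Proof of (ii).** Let $j=\lceil K^\kappa\rceil\le m$, and let $M(x)$ be the average of the $j$ largest coordinates of $x$. Define $S$ by (3), with $M$ in place of both maxima. The function $M$ is $1$-Lipschitz in the sup norm and $j^{-1/2}$-Lipschitz in the Euclidean norm. Hence $S$ is $\eta$-stable, and its Euclidean Lipschitz constant is at most $1/(\eta\sqrt j)$. As in Appendix A,
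$$\operatorname{Bias}(S,\mu)=-\frac{\mathbb ED}{1-\lambda},\qquad D=M(\lambda\mu+Z)-M(\mu+Z).$$
Since there are at least $j$ best arms, $0\le D\le2\|Z\|_\infty$.

Let $\theta=(1-\lambda\delta)_+\,\omega$, and let $G$ be the event that at least $j$ best arms have $Z_i\ge\theta$. The number of such arms is binomial with mean at least $K^{\beta-(1-\lambda\delta)_+^2-o(1)}$. This exceeds $8j$ for large $K$, so a Chernoff bound gives $\mathbb P(G^c)\le e^{-j}$.

On $G$, each suboptimal arm among the top $j$ coordinates of $\lambda\mu+Z$ can be replaced by a distinct unused best arm with $Z_i\ge\theta$. The resulting average involves only best arms, so it is at most $M(\mu+Z)$. Since $\lambda\Delta+\theta\ge\omega$, on $G$ we have
$$D\le\frac1j\sum_{i\notin\mathcal O}(Z_i-\lambda\Delta-\theta)_+\le\frac1j\sum_{i=1}^K(Z_i-\omega)_+.$$
Now $\mathbb E(Z_i-\omega)_+\le e^{-\omega^2/2}=1/K$. Using Cauchy–Schwarz on $G^c$, for large $K$ we get
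$$\mathbb ED\le\frac1j+2\sqrt K\,e^{-j/2}\le\frac2j.$$
Together with (1), this gives $\operatorname{MSE}(S,\mu)=O(1/j)$, uniformly on $\Theta(m,\Delta)$.

**Proof of (iii).** Choose $\eta'\in(\eta,1)$ whose parameter $\lambda'$ still satisfies $\lambda'\delta>a$. Let $S$ be an estimator from (ii) for $\eta'$, and let $\rho=(1/\eta-1/\eta')/2>0$. Define
$$B(x)=\{i:\max x-x_i<5\omega\},\qquad d(x)=\min_i\,\lvert\max x-x_i-5\omega\rvert.$$
Let $T(x)$ be the projection of $\bar x_{B(x)}$ onto the interval $[S(x)-\rho d(x),\ S(x)+\rho d(x)]$.

We first check that $T$ is $\eta$-stable. The function $d$ is $2$-Lipschitz in the sup norm, so $S\pm\rho d$ are $\eta$-stable. If $B(x)=B(y)$, then at both points $T$ is the median of the same three $\eta$-stable functions, and the required bound holds. Otherwise, for some $i$, the quantity $\max x-x_i-5\omega$ is negative at exactly one of the two points. Then $d(x)+d(y)\le2\|x-y\|_\infty$, so
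$$|T(x)-T(y)|\le|S(x)-S(y)|+\rho\,\big(d(x)+d(y)\big)\le\|x-y\|_\infty/\eta.$$

Next, consider the event that $\|Z\|_\infty\le2\omega$ and $|S(X)|\le\rho\omega$. By a union bound, (1) and the bias bound in (ii), it fails with probability $O(K^{-3})$. On this event, every best arm is within $4\omega$ of $\max X$. Since $\delta\ge10$, every other arm is at least $6\omega$ below $\max X$. Thus $B(X)=\mathcal O$ and $d(X)\ge\omega$.

By the same bounds, we may also require $|S(X)|\le\rho\omega/2$ and $|\bar X_{\mathcal O}|\le\rho\omega/2$, keeping the failure probability $O(K^{-3})$. Then $\bar X_{\mathcal O}$ lies in the projection interval, so $T(X)=\bar X_{\mathcal O}$.

We always have $|T|\le|S|+5\rho\omega$, so $\mathbb ET(X)^4=O(\omega^4)$. Cauchy–Schwarz on the failure event gives
$$\operatorname{MSE}(T,\mu)\le\frac1{|\mathcal O|}+O\big(\omega^2K^{-3/2}\big)=\frac{1+o(1)}{|\mathcal O|}.$$
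The unprojected average $\bar X_{B(X)}$ has the same bound for every $\delta\ge10$, since its error is at most $5\omega+\|Z\|_\infty$.

For the matching lower bound, fix $K-m$ means at $0$ and let the common mean of the other $m$ arms range over $[\Delta,\infty)$. The minimax risk for a normal mean on a half-line equals the variance of the sample mean, which is $1/m$. ∎

## C SHAVER's Theorem 9 and Corollaries

Let $T$ denote SHAVER, and write $\xi_B=\bar x_B-\bar\mu_B$ for the weighted noise average on $B$.

**Proof of Theorem 9.** The cap in $t_B$ equals
$$\max\Big\{\ell,\ (1+\varepsilon)\ell-\varepsilon\max_{i\notin B}U_i\Big\}.$$
Its Lipschitz constant is at most $1+2\varepsilon=1/\eta$. Minima and maxima preserve this constant, so $T$ is $\eta$-stable. Taking $B$ to be a single arm that attains $\ell$ shows that $T\ge\ell$. Also, $T\le\max x$.

For the running time, suppose that $t_B>\ell$ and $B\ne[K]$. Then $U:=\max_{i\notin B}U_i<\ell$. Every $i\in B$ with $U_i\le U$ has $x_i<\ell<\bar x_B$. Removing these arms leaves the cap unchanged and does not decrease the average. Hence $T$ is the largest of $\ell$ and the scores of the $K$ prefixes in decreasing order of $U_i$.

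For the MSE, let $G$ be the event that $|X_i-\mu_i|\le\gamma_i$ for all $i$. On $G$, Lemma 13 gives
$$(T-\mu_1)^2\le(\xi_{\mathcal B^*})_+^2+\min\big\{4\gamma_1^2,\ (\bar\Delta-\xi_{\mathcal B^+})_+^2\big\}.\tag{5}$$
For each fixed $B$ we have $\mathbb E\xi_B=0$ and $\mathbb E\xi_B^2\le1/N_B$. Taking expectations in (5) gives the first two terms of the theorem.

It remains to treat $G^c$, which has probability $p\le2K(2n)^{-6}$. We always have $|T-\mu_1|\le\gamma_1+\|X-\mu\|_\infty$, and sub-Gaussian tails give $\mathbb E\|X-\mu\|_\infty^4\le16K$. Using $2\le K\le n$,
$$\mathbb E\big[(T-\mu_1)^2\mathbf 1_{G^c}\big]\le2Ap+8\sqrt{Kp}\le\frac{3\log(2n)}{4n^5}+\frac{\sqrt2}{n^2}\le\frac2{n^2}.\qquad∎$$

**Proof of Corollary 10.** Here $\mathcal B^*=\mathcal B^+=\mathcal O$ and $\bar\Delta=0$. The right side of (5) is therefore at most $\xi_{\mathcal O}^2$. ∎

**Proof of Corollary 11.** By Proposition 4, the empirical Bellman map is a contraction with factor $\sqrt\eta$. This proves convergence and uniqueness. Since $1/(1-\sqrt\eta)\le2/(1-\eta)$, it also gives
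$$\|\hat V-V^*\|_\infty\le\frac2{1-\eta}\max_s|T_s(X_s)-V^*(s)|,$$
where $T_s$ is SHAVER at state $s$ and $X_{s,a}$ is the empirical mean of $r+\eta V^*(s')$. Each state is now an MME instance with means $Q^*(s,\cdot)$.

By a union bound, with probability at least $1-\zeta$ we have $|X_{s,a}-Q^*(s,a)|\le\gamma_{s,a}$ for all $(s,a)$, and $|\xi_{\mathcal B^*}|\le\sqrt{A/N_{\mathcal B^*}}$ at every state. Lemma 13 then bounds the error at $s$ by $2\gamma_{s,\pi^*(s)}$.

The value of $\lambda$ corresponding to $\sqrt\eta$ is at least $(1-\eta)/4$. Under the gap condition, $\mathcal B^*$ and $\mathcal B^+$ therefore both equal the set of optimal actions. Lemma 13 then bounds the error at $s$ by $\sqrt{A/N^*_s}$. ∎

**Lemma 13.** *If $|x_i-\mu_i|\le\gamma_i$ for all $i$, then*
$$-\min\big\{2\gamma_1,\ (\bar\Delta-\xi_{\mathcal B^+})_+\big\}\ \le\ T(x)-\mu_1\ \le\ (\xi_{\mathcal B^*})_+.$$

*Proof.* The hypothesis gives $\mu_1-2\gamma_1\le\ell\le\mu_1$.

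For the upper bound, suppose first that $B$ omits some $i\in\mathcal B^*$. Then $U_i\ge\mu_1\ge\ell$, so $t_B\le\ell\le\mu_1$. Suppose next that $B\supseteq\mathcal B^*$. Arms outside $\mathcal B^*$ have $x_i<\mu_1$, so
$$t_B-\mu_1\le\bar x_B-\mu_1\le\frac1{N_B}\sum_{i\in\mathcal B^*}N_i(x_i-\mu_i)\le(\xi_{\mathcal B^*})_+.$$

For the lower bound, we have $T\ge\ell\ge\mu_1-2\gamma_1$. Moreover, every $i\notin\mathcal B^+$ has $U_i\le\mu_1-2\gamma_1/\lambda$. Since $\varepsilon/\lambda=1+\varepsilon$, the cap for $\mathcal B^+$, if there is one, is at least
$$(1+\varepsilon)(\mu_1-2\gamma_1)-\varepsilon(\mu_1-2\gamma_1/\lambda)=\mu_1.$$
Hence $T\ge\min\{\bar x_{\mathcal B^+},\mu_1\}=\mu_1-(\bar\Delta-\xi_{\mathcal B^+})_+$. ∎

## D The Warmup's Theorem 5 and Corollary 6

**Proof of Theorem 5.** By Lemma 14, the second claim follows from the first. So let $T$ be invariant and $\mu_1=0$.

We raise the lowest means together until all arms tie. For $t\in[-\Delta_K,0]$, let $\mu^t_i=\max(\mu_i,t)$ and $I_t=\{i:\mu_i<t\}$. For Lipschitz $f$, the map $\nu\mapsto\mathbb Ef(\nu+Z)$ is smooth, with gradient $\mathbb E\nabla f(\nu+Z)$. Therefore
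$$\mathbb Ef(Z)-\mathbb Ef(\mu+Z)=\int_{-\Delta_K}^0\mathbb E\sum_{i\in I_t}\partial_if(\mu^t+Z)\,dt.\tag{6}$$

Fix $t$. Let $Y_1>\dots>Y_K$ be the sorted coordinates of $\mu^t+Z$, and let $\pi(j)$ be the arm of rank $j$. Define
$$p_j=\mathbb P\big(\pi(j)\in I_t\mid Y\big),\qquad g_j=\partial_jT(Y).$$
The derivatives exist almost surely. By symmetry, $\partial_{\pi(j)}T(\mu^t+Z)=g_j$. The integrand of (6) is thus $\mathbb E\sum_jg_jp_j$ for $f=T$, and $\mathbb Ep_1$ for $f=\max$.

We claim that $p_j\ge p_1$ for every $j$. Given $Y$, the probability of $\pi$ is proportional to $\exp\big(\sum_k\mu^t_{\pi(k)}Y_k\big)$. Exchanging ranks $1$ and $j$ is a bijection from $\{\pi(1)\in I_t,\ \pi(j)\notin I_t\}$ to $\{\pi(1)\notin I_t,\ \pi(j)\in I_t\}$. It multiplies the probability of $\pi$ by
$$\exp\big((\mu^t_{\pi(j)}-t)(Y_1-Y_j)\big)\ge1,$$
which proves the claim.

Invariance gives $\sum_jg_j=1$, and stability gives $\sum_j|g_j|\le1/\eta$. The negative entries of $g$ therefore have total absolute value at most $(1/\eta-1)/2=\lambda/(1-\lambda)$. Since $0\le p_j-p_1\le1-p_1$,
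$$\sum_jg_jp_j=p_1+\sum_jg_j(p_j-p_1)\ \ge\ p_1-\frac\lambda{1-\lambda}(1-p_1)=\frac{p_1-\lambda}{1-\lambda}.$$
Take expectations and integrate over $t$. By (6), the integral of $\mathbb Ep_1$ is $b(\mathbf 0)-b(\mu)$, which completes the proof. ∎

**Proof of Corollary 6.** Apply Theorem 5 with $\lambda=0$ to an instance with $m$ best arms, and let all other gaps tend to infinity. Then $b(\mu)\to e_m$ and $b(\mathbf 0)=e_K$. All permutations and shifts of both instances lie in $\Theta(m,\Delta)$. ∎

**Lemma 14.** *Let $T$ be $\eta$-stable, with $\operatorname{Err}(T,\mu)<\infty$ for some $\mu$. Then there is an invariant $\eta$-stable $\tilde T$ such that, for every $\nu$,*
$$\inf_{\nu'\sim\nu}\operatorname{Bias}(T,\nu')\le\operatorname{Bias}(\tilde T,\nu)\le\sup_{\nu'\sim\nu}\operatorname{Bias}(T,\nu').$$

*Proof.* This is the usual Hunt–Stein averaging. After averaging over permutations, we may assume that $T$ is symmetric. Comparing $T(x+c\mathbf 1)$ with $\mathbb ET(\mu+c\mathbf 1+Z)$ gives
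$$|T(x+c\mathbf 1)-c|\le C_0+\|x\|_\infty/\eta,$$
where $C_0$ does not depend on $x$ or $c$. The functions
$$T_M(x)=\frac1{2M}\int_{-M}^M\big(T(x+c\mathbf 1)-c\big)\,dc$$
are symmetric and $\eta$-stable, and they obey the same bound. For fixed $x$ and $s$, we have $T_M(x+s\mathbf 1)-s-T_M(x)=O(1/M)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to an invariant $\eta$-stable $\tilde T$. Each $\operatorname{Bias}(T_M,\nu)$ is an average of biases of $T$ at instances $\nu'\sim\nu$, so dominated convergence gives the claim. ∎

## E Proposition 4

**Proof.** Suppose that $d=T(x)-T(y)>0$ and $\|x-y\|_\infty\le\eta d$. Such a pair exists whenever $T$ is not $\eta$-stable. Choose $p_i\in[0,1]$ with
$$\eta d\,(2p_i-1)=x_i-y_i.$$
Consider two states, and let action $i$ keep the current state with probability $p_i$ and switch it otherwise. Put $V=(T(x),T(y))$ and $V'=(T(y),T(x))$. Choose the rewards so that $Q_V(1,\cdot)=x$ and $Q_V(2,\cdot)=y$.

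Since $V-V'=(d,-d)$, the choice of $p_i$ gives $Q_{V'}(1,\cdot)=y$ and $Q_{V'}(2,\cdot)=x$. Thus $V$ and $V'$ are distinct solutions of (2). The converse follows from $\|Q_V-Q_{V'}\|_\infty\le\eta\|V-V'\|_\infty$. ∎

**HAVER violates D3.** With two arms and equal sample sizes, HAVER returns the average if $|x_1-x_2|\le\gamma$ and the maximum otherwise. Take $x=(c,-\gamma)$ and $y=(0,-\gamma)$, where $c=\eta\gamma/(2(1-\eta))$. HAVER returns $c$ at $x$ and $-\gamma/2$ at $y$. Hence $d=\gamma/(2(1-\eta))$ and $\|x-y\|_\infty=\eta d$. The construction above, with $p_1=1$ and $p_2=1/2$, gives two solutions at distance $d$.
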